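# Additive and Monotone Blackwellian Partial Information Decompositions Agree on Multivariate Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrett showed that, for jointly Gaussian variables with a scalar message, a broad class of partial information decompositions (PIDs) reduce to one formula. Venkatesh and Schamberg showed that this formula fails for vector messages, and traced the scalar result to the *Blackwellian* property of a PID. We ask whether Blackwellian PIDs still agree *with one another* when the message is a vector. We consider those that are defined on all distributions with finite mutual information, are additive over independent systems, and are monotone, meaning that enlarging a source lowers neither the redundancy nor that source's unique information. We prove that all such PIDs coincide with the PID of Bertschinger et al. on jointly Gaussian variables of any dimension. The same properties, imposed only within the Gaussian family, do not force agreement. For an arbitrary distribution, we determine the set of values that these PIDs take, up to one endpoint: it is the interval between a regularized Marton sum rate and Sato's bound. Finally, among messages of dimension at least two with finite, nonsingular covariance, only Gaussian messages make these PIDs agree for all linear observations in Gaussian noise.

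## I. Introduction

A bivariate partial information decomposition (PID) splits the information that two sources $X$ and $Y$ carry about a message $M$ into unique, redundant and synergistic parts [3]. Shannon's measures leave one of these parts undetermined, and the proposed definitions fill the gap differently. For example, let $M=[M_1,M_2]$ be Gaussian, and let $X$ and $Y$ be noisy readings of $M_1$ and $M_1+M_2$. The sources overlap, but it is not clear by how much. An experimenter who reports a redundancy would like to know whether another reasonable definition would have given another number.

For a scalar Gaussian message, Barrett [1] showed that it would not. His theorem makes two assertions: many PIDs agree, and their common redundancy is $\min\{I(M;X),I(M;Y)\}$. Venkatesh and Schamberg [2] identified Blackwell sufficiency as the mechanism, introduced the class of Blackwellian PIDs, and showed that the second assertion fails for vector messages. This paper asks what becomes of the first.

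Later work has concentrated on computing individual PIDs. For the $\sim$-PID (or BROJA PID) of Bertschinger et al. [4], a Gaussian restriction of the defining optimization was proposed in [6] and proved exact in [7]. A closed form was then found by Sheelo, Golan and Pakman [8] and by Kolchinsky [9]. On the axiomatic side, Rauh et al. [10] found the $\sim$-PID to be the only continuous and additive one in a list of existing proposals. Kolchinsky [11] characterized its union information using an axiom that requires this quantity to be carried by a single channel. We make no such representability assumption, and our results concern every PID with the stated properties, whether or not it has been proposed.

We call a PID *admissible* if it is defined on all distributions with finite mutual information and is Blackwellian, additive and monotone (Section II). Our contributions are as follows.

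1. All admissible PIDs agree on jointly Gaussian variables (Section III-A). The same holds for the union information of any number of sources.
2. For any distribution, we find the range of values taken by admissible PIDs, up to one endpoint (Section III-B).
3. For linear observations in Gaussian noise of a vector message with finite, nonsingular covariance, agreement for all gain matrices characterizes Gaussian messages (Section III-C).

Section IV shows that the first result cannot be proved inside the Gaussian family, and explains why the deficiency-based PID studied in [2] escapes it. Section V lists open questions.

## II. Blackwellian PIDs and Two Further Properties

Random variables take values in standard Borel spaces, and logarithms are natural. Fix $k\ge2$. A *system* $s=(M;X_1,\dots,X_k)$ is a joint law with $I(M;X_{1:k})<\infty$. We identify systems that differ by relabeling individual variables through measurable maps that are injective on sets of full probability.

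The product $s\otimes t$ is formed by taking $s$ and $t$ independent and concatenating corresponding variables. We write $s^n$ for the $n$-fold product and $\mathbf 1$ for the constant system. For $k=2$, the sources are called $X$ and $Y$. The source $X$ is *Blackwell sufficient* for $Y$, written $X\succcurlyeq_M Y$, if some $Y'$ generated from $X$ alone has $P_{MY'}=P_{MY}$.

A bivariate PID assigns four non-negative numbers $UI_X,UI_Y,RI,SI$ to each system. They sum to $I(M;X,Y)$ and satisfy $UI_X+RI=I(M;X)$ and $UI_Y+RI=I(M;Y)$. A PID is therefore determined by its *union information* $J:=UI_X+UI_Y+RI$:
$$UI_X=J-I(M;Y),\qquad UI_Y=J-I(M;X),\qquad RI=I(M;X)+I(M;Y)-J. \tag{1}$$

We impose three properties.

- A PID is *Blackwellian* [2] if a source has no unique information exactly when the other source is Blackwell sufficient for it.
- It is *additive* [10] if its components add over independent systems.
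- It is *monotone* if appending an observation to a source decreases neither the redundancy nor the unique information of that source.

By (1), these are the case $k=2$ of the following definition.

**Definition 1 (Admissibility).** A real function $J$ on systems is *admissible* if:

- **(B)** For each $i$, $J(s)=I(M;X_i)$ if and only if $X_i\succcurlyeq_M X_j$ for all $j$.
- **(A)** $J(s\otimes t)=J(s)+J(t)$.
- **(M)** If the system $s'$ arises from $s$ by replacing $X_i$ with $(X_i,Z)$, then $0\le J(s')-J(s)\le I(M;Z\mid X_i)$.

**Definition 2 ($\sim$-PID [4], [12]).** Let $\Delta_s$ be the set of joint laws $Q$ with $Q_{MX_i}=P_{MX_i}$ for all $i$. The $\sim$-PID has union information
$$\widetilde J(s):=\inf_{Q\in\Delta_s}I_Q(M;X_{1:k}).$$

The $\sim$-PID is admissible. For finite alphabets and two sources this is known [4], [13], and Appendix A gives a proof in general.

**Remark 1.** We do not assume symmetry in the sources, continuity, or Assumption $(*)$ of [4], which says that $J$ depends only on the marginals $P_{MX_i}$. Nor do we assume that unique information decreases when the *message* is processed. Together with $(*)$, that assumption would give Gaussian agreement directly, by projecting $M$ onto suitable generalized eigenvectors.

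## III. Main Results

We first note that (B) and (M) alone do not give agreement.

*Counterexample.* The function $\frac12\bigl(\widetilde J+\max_i I(M;X_i)\bigr)$ satisfies (B) and (M). Take the system used in [2],
$$M=[M_1,M_2],\qquad X=M_1+Z_1,\qquad Y=M_2+Z_2, \tag{2}$$
with $M_1,M_2,Z_1,Z_2$ i.i.d. $\mathcal N(0,1)$. The function equals $\frac34\log2$ here, whereas $\widetilde J=\log 2$. ∎

Additivity settles (2), which is a product of two scalar systems. The difficulty is that a Gaussian system splits in this way only if its two whitened posterior covariance matrices commute.

### A. Do Admissible PIDs Agree on Multivariate Gaussians?

**Theorem 1 (Barrett's agreement for vector messages).** *Let $s$ be a system in which each pair $(M,X_i)$ is jointly Gaussian and $\Sigma_M\succ0$. Write $\Gamma_i:=\operatorname{Cov}(M\mid X_i)$. Then every admissible $J$ satisfies*
$$J(s)=\widetilde J(s)=\frac12\log\frac{\det\Sigma_M}{\det\Gamma}, \tag{3}$$
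*where $\Gamma$ maximizes the determinant subject to $0\prec\Gamma\preccurlyeq\Gamma_i$ for all $i$. In particular, if $\lambda_j$ are the eigenvalues of $\Gamma_X^{-1}\Gamma_Y$, every admissible bivariate PID has*
$$UI_X=\tfrac12\sum_j(\log\lambda_j)_+,\qquad UI_Y=\tfrac12\sum_j(-\log\lambda_j)_+ . \tag{4}$$

The formulas for $\widetilde J$ are those of [8], [9]. The new assertion is that no admissible PID can take any other value. The proof has three steps, carried out in Appendices B and C.

1. Enlarging one source until it is Blackwell sufficient for the others gives $J\le\widetilde J$.
2. If $K_1,\dots,K_k$ are *independent* discrete descriptions of $M$, then $J\ge\sum_iI(K_i;X_i)$. Over many copies of the system, dependent descriptions can be made independent at the cost of their total correlation.
3. For Gaussians, suitable linear descriptions make the two bounds meet.

### B. How Far Can Admissible PIDs Disagree in General?

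The second step leads to the following quantity.

**Definition 3.** Let
$$C(s):=\sup_U\Bigl[H(U)-\sum_iH(U_i\mid X_i)\Bigr],\qquad C^\infty(s):=\lim_{n\to\infty}\frac1nC(s^n), \tag{5}$$
where $U=(U_1,\dots,U_k)$ is finite-valued and generated from $M$ by an arbitrary channel.

For $k=2$, the bracket equals $I(U_1;X)+I(U_2;Y)-I(U_1;U_2)$. This is Marton's broadcast sum rate [14] with a fixed input law and no common auxiliary variable. Similarly, $\widetilde J$ is Sato's bound [15] at that input law, as Tian and Shamai [16] pointed out.

**Theorem 2 (Range of admissible PIDs).** *Let $s$ be any system.*

1. *Every admissible $J$ satisfies $C^\infty(s)\le J(s)\le\widetilde J(s)$.*
2. *Every number in $\bigl(C^\infty(s),\widetilde J(s)\bigr]$ is the value at $s$ of an admissible $J$ that also satisfies $(*)$.*

*If (B) is weakened to its "if" half, the set of values is exactly $[C^\infty(s),\widetilde J(s)]$.*

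The proof is in Appendices B and D. It follows that admissible PIDs agree on $s$ if and only if $C^\infty(s)=\widetilde J(s)$.

**Remark 2.** We have $\max_iI(M;X_i)\le C^\infty$ and $\widetilde J\le\min\{I(M;X_{1:k}),\sum_iI(M;X_i)\}$. Hence, for $k=2$, every admissible $J$ gives four non-negative components through (1).

**Remark 3.** Trapping all reasonable measures between two operational quantities is modeled on the uniqueness theorem for entanglement measures [17]. The meeting of the two bounds for Gaussians is a fixed-input form of the sum-capacity theorem for vector broadcast channels (see, e.g., [18]), and we give a direct proof of it.

### C. Must the Message Be Gaussian?

Consider the observation model
$$X=H_XM+Z_X,\qquad Y=H_YM+Z_Y, \tag{6}$$
where $Z_X$ and $Z_Y$ are standard Gaussian vectors, independent of each other and of $M$. If $M$ is scalar, one source is Blackwell sufficient for the other, so admissible PIDs agree whatever the law of $M$. For vector messages, the law matters.

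**Theorem 3 (Converse).** *Let $M\in\mathbb R^d$, $d\ge2$, have a finite, nonsingular covariance matrix. All admissible PIDs agree on (6) for every $H_X$ and $H_Y$ if and only if $M$ is Gaussian. If $M$ is not Gaussian, there is a pair of scalar sources (6) on which the $\sim$-PID differs from an admissible PID that is symmetric and satisfies $(*)$.*

The proof, in Appendix E, observes two projections of $M$ that are uncorrelated but dependent. At low signal-to-noise ratio, the $\sim$-PID sees only their correlation, while $C^\infty$ sees their dependence. The gap remains a fixed fraction of the total information as this ratio tends to zero.

## IV. Examples

Theorem 1 is a statement about Gaussians, but its proof uses discrete, nonlinear descriptions of the message. The first example shows that some such detour is necessary.

**Proposition 4.** *There is a bivariate PID on jointly Gaussian systems with $\Sigma_M\succ0$ that is symmetric, is invariant under invertible linear maps, and satisfies (B), (A) and (M) within this family, but violates (3). It therefore has no admissible extension to all systems.*

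*Proof.* Put $L_X:=\log(\Sigma_M^{1/2}\Gamma_X^{-1}\Sigma_M^{1/2})\succcurlyeq0$, so that $I(M;X)=\frac12\operatorname{Tr}L_X$. Define $L_Y$ likewise, and let
$$J_{\log}:=\tfrac12\operatorname{Tr}L_Y+\tfrac12\operatorname{Tr}(L_X-L_Y)_+ .$$
This function is symmetric and additive. It is linearly invariant, because a linear change of $M$ conjugates $L_X$ and $L_Y$ by the same orthogonal matrix.

The logarithm is operator monotone. Appending a Gaussian $Z$ to $X$ therefore adds to $L_X$ a matrix $D\succcurlyeq0$ with $\operatorname{Tr}D=2I(M;Z\mid X)$. Since $0\le\operatorname{Tr}(E+D)_+-\operatorname{Tr}E_+\le\operatorname{Tr}D$ for symmetric $E$, property (M) holds.

By [2, Thm. 2], $X\succcurlyeq_MY$ is equivalent to $\Gamma_X\preccurlyeq\Gamma_Y$. This implies $L_X\succcurlyeq L_Y$, and hence $J_{\log}=I(M;X)$. In general,
$$\max\{I(M;X),I(M;Y)\}\le J_{\log}\le\min\{I(M;X)+I(M;Y),\,I(M;X,Y)\},$$
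where the last bound follows by appending $Y$ to $X$. Thus $\frac12(J_{\log}+\widetilde J)$ defines a PID with all the listed properties.

Now take $\Sigma_M=I$, $\Gamma_X=P^{-2}$ and $\Gamma_Y=R^{-2}$, with
$$P=\begin{bmatrix}3&1\\1&2\end{bmatrix},\qquad R=\begin{bmatrix}2&0\\0&1\end{bmatrix}.$$
Since $P\succcurlyeq R\succcurlyeq I$, such a system exists and $L_X\succcurlyeq L_Y$. So $J_{\log}=I(M;X)$. However, $\det(P^2-R^2)=-1$. Hence $X$ is not Blackwell sufficient for $Y$, and $\widetilde J>I(M;X)$. ∎

The second example concerns the $\delta$-PID [5], [2]. It is built from the deficiency $\delta(M:Y\setminus X)=\inf\mathbb E\,D(P_{Y|M}\Vert P_{Y'|M})$, where the infimum is over all $Y'$ generated from $X$. Its union information is
$$J_\delta=\max\{I(M;X)+\delta(M:Y\setminus X),\ I(M;Y)+\delta(M:X\setminus Y)\}.$$

In (2), a simulation of either source from the other is independent of the relevant coordinate of $M$. Each deficiency is therefore $\frac12\log2$, and $J_\delta=\log2>0.69$. Now give each source a weak view of the other coordinate, with fresh standard noise:
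$$X=[M_1+Z_1,\ \tfrac12M_2+Z_3],\qquad Y=[\tfrac12M_1+Z_4,\ M_2+Z_2].$$
Either source can simulate the other's weak coordinate exactly. It can use its own weak coordinate in place of the other's strong one, at an expected divergence of $1/8$. Hence $J_\delta\le\frac12\log\frac52+\frac18<0.59$.

At one of the two enlargements, then, the source that gained an observation lost unique information. The $\delta$-PID thus violates (M) on Gaussians. It also violates (A), in line with [10], because the enlarged system is a product of two scalar systems with $J_\delta=\frac12\log2$ each. Every admissible PID gives $J=\log2$ both before and after the enlargements.

## V. Summary and Open Questions

The agreement in Barrett's theorem survives for vector messages if Blackwellian PIDs are also required to be additive and monotone on all systems. In that case (4) does not depend on the choice of definition. In the model of Theorem 3, this guarantee is lost for every non-Gaussian vector message.

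Three questions remain. We have shown that (A) cannot be dropped from Theorem 1, but can (M) be? The PIDs in Theorem 2 come from Zorn's lemma; can the lower end of the range be approached by explicit ones? Finally, for which finite-alphabet systems does $C^\infty=\widetilde J$ hold?

## Appendix A. Properties of $\widetilde J$ and $C$

**Lemma 5.** *The infimum in Definition 2 is attained, and $\widetilde J$ is admissible.*

*Proof.* Give each sample space a Polish topology. The set $\Delta_s$ is tight and weakly closed, and mutual information is weakly lower semicontinuous. So the infimum is attained.

(B): We have $I_Q(M;X_{1:k})\ge I(M;X_i)$, with equality exactly when $M-X_i-X_{1:k}$ is a Markov chain under $Q$. Such a $Q\in\Delta_s$ exists exactly when $X_i\succcurlyeq_MX_j$ for all $j$.

(A): Product laws give subadditivity. For the reverse inequality, independence of $M$ and $M'$ gives $I(M,M';W,W')\ge I(M;W)+I(M';W')$, where $W$ and $W'$ collect the sources of the two systems.

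(M): Discarding $Z$ gives the lower inequality. For the upper one, extend an optimal $Q\in\Delta_s$ by drawing $Z$ from $(M,X_i)$ according to $P_{Z|MX_i}$. Then
$$I(M;Z\mid X_{1:k})\le I(M,X_{1:k};Z\mid X_i)=I(M;Z\mid X_i). \tag{7}$$
∎

Let $\mathcal F$ be the set of real functions $f$ on systems such that:

- **(F1)** $f$ satisfies $(*)$ and (M);
- **(F2)** $f(s)+f(t)\le f(s\otimes t)\le f(s)+\widetilde J(t)$;
- **(F3)** $f(s)\ge\max_iI(M;X_i)$.

Every $f\in\mathcal F$ has $f(\mathbf 1)=0$, and hence $f\le\widetilde J$.

**Lemma 6.** *$C\in\mathcal F$. In particular, the limit in (5) exists by Fekete's lemma.*

*Proof.* Property $(*)$ is clear. Appending $Z$ to $X_i$ raises the bracket in (5) by $I(U_i;Z\mid X_i)$, which lies in $[0,I(M;Z\mid X_i)]$. This gives (M). For (F3), let $U_i$ run through finer and finer quantizations of $M$, and keep the other $U_j$ constant. Independent choices of $U$ give the first inequality in (F2).

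For the second, let $t=(M';X'_{1:k})$. By $(*)$, we may assume that $W:=X'_{1:k}$ has $I(M';W)=\widetilde J(t)$. For any $U$ generated from $(M,M')$,
$$H(U)-\sum_iH(U_i\mid X_i,X_i')\le I(U;W)+\Bigl[H(U\mid W)-\sum_iH(U_i\mid X_i,W)\Bigr].$$
Here $I(U;W)\le I(M,M';W)=\widetilde J(t)$. Conditionally on $W=w$, the system $s$ keeps its law and $U-M-X_{1:k}$ is a Markov chain. So the bracket is at most $C(s)$. Since $C(\mathbf 1)=0$, this also shows that $C$ is finite. ∎

## Appendix B. Proof of the Bounds in Theorem 2

Let $J$ satisfy (A), (M) and the "if" half of (B).

### A. The upper bound

Let $Q\in\Delta_s$ be optimal. Draw $Z=(X_2',\dots,X_k')$ from $(M,X_1)$ according to $Q$, and append it to $X_1$. By the argument of (7), the resulting $s'$ has finite mutual information. The source $(X_1,Z)$ is Blackwell sufficient for every $X_j$. Therefore
$$J(s)\le J(s')=I(M;X_1,Z)=\widetilde J(s).$$

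### B. Independent descriptions

**Lemma 7.** *If $K=(K_1,\dots,K_k)$ is finite-valued, is generated from $M$, and has mutually independent components, then $J(s)\ge\sum_iI(K_i;X_i)$.*

*Proof.* Realize $K$ as a function of $\hat M:=(M,\Theta)$, where $\Theta$ is uniform on $[0,1]$ and independent of $s$. A system with constant sources has $J=0$ by (B). So $J(\hat M;X_{1:k})=J(s)$ by (A).

The law of $\hat M$ has no atoms. Conditioned on any value of $K$ of positive probability, it is therefore isomorphic to Lebesgue measure on $[0,1]$ [19, Thm. 17.41]. Hence $\hat M$ is a relabeling of $(K_1,\dots,K_k,\Theta')$, with $\Theta'$ uniform and independent of $K$.

Consequently, $(\hat M;K_1,\dots,K_k)$ is a product of $k+1$ systems. One has message $\Theta'$ and constant sources. The $i$-th of the others has message $K_i$, has $i$-th source $K_i$, and has all other sources constant. By (A) and (B), $J(\hat M;K_1,\dots,K_k)=\sum_iH(K_i)$.

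Now apply each half of (M) once per source:
$$\sum_iH(K_i)\le J\bigl(\hat M;(X_1,K_1),\dots,(X_k,K_k)\bigr)\le J(s)+\sum_iH(K_i\mid X_i).$$
The last step uses $I(\hat M;K_i\mid X_i)=H(K_i\mid X_i)$. ∎

### C. The lower bound

We use the strong functional representation lemma [20, Thm. 1]. For finite-valued $A$ and $B$, it provides a finite-valued $K$, independent of $A$, such that $B$ is a function of $(A,K)$ and
$$H(B\mid K)\le I(A;B)+\log\bigl(1+I(A;B)\bigr)+4 .$$
The lemma is stated there in bits, which implies this form in nats.

Fix $U$ as in (5), and put $a_i:=I(U_i;U_{1:i-1})$. For each $i$, apply the lemma to $A=U_{1:i-1}$ and $B=U_i$. Draw the resulting $K_i$ from $U_{1:i}$ using fresh randomness.

Then $K_{1:i-1}-U_{1:i-1}-K_i$ is a Markov chain, and $K_i$ is independent of $U_{1:i-1}$. So $K_1,\dots,K_k$ are mutually independent. Also, $I(K_i;X_i)\ge I(U_i;X_i)-H(U_i\mid K_i)$. Since $\sum_ia_i=\sum_iH(U_i)-H(U)$, Lemma 7 gives
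$$J(s)\ge H(U)-\sum_iH(U_i\mid X_i)-\sum_i\bigl[\log(1+a_i)+4\bigr].$$

Apply this inequality to $s^n$ with $n$ independent copies of $U$, divide by $n$, and use (A). The last sum contributes $O(n^{-1}\log n)$, so $J(s)\ge C(s)$. Finally, $J(s)=J(s^n)/n\ge C(s^n)/n$ for every $n$, and so $J\ge C^\infty$. ∎

## Appendix C. Proof of Theorem 1

By Appendix B, $C\le J\le\widetilde J$. It suffices to bound $\widetilde J$ from above, and $C$ from below, by the right side of (3). Let $d$ be the dimension of $M$. Finite mutual information gives $\Gamma_i\succ0$, so a maximizer $\Gamma$ exists.

### A. The upper bound on $\widetilde J$

This part is known [8], [9]. Take $N\sim\mathcal N(0,\Gamma)$ and $N_i\sim\mathcal N(0,\Gamma_i-\Gamma)$, independent of each other and of $X_i$. Put $W_i:=\mathbb E[M\mid X_i]+N_i$. Then $(W_i+N,X_i)$ has law $P_{MX_i}$, and every $W_i$ has law $\mathcal N(\mathbb EM,\Sigma_M-\Gamma)$.

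Draw $W$ from this law, draw each $X_i$ from $W$ through $P_{X_i|W_i}$, and set $M=W+N$ with $N$ independent. This defines a $Q\in\Delta_s$ with
$$I_Q(M;X_{1:k})\le I(M;W)=\tfrac12\log(\det\Sigma_M/\det\Gamma).$$

### B. The lower bound on $C$

After a linear change of $M$, we may assume $\Gamma=I$. Maximizing $\log\det$ under the constraints $\Gamma\preccurlyeq\Gamma_i$ is a strictly feasible concave program. Its Karush–Kuhn–Tucker conditions give matrices $\Lambda_i\succcurlyeq0$ with
$$\sum_i\Lambda_i=I,\qquad\Lambda_i(\Gamma_i-I)=0 .$$
In particular, $\Lambda_i^{1/2}\Gamma_i\Lambda_i^{1/2}=\Lambda_i$.

Stack the matrices $\Lambda_i^{1/2}$ into a $kd\times d$ matrix $V$. Then $V^{\mathsf T}V=I$, so $V$ extends to an orthogonal matrix $[V\ V']$. This is the Naimark dilation of the family $(\Lambda_i)$. The $i$-th block of $d$ rows of $V'$ satisfies $V_i'V_i'^{\mathsf T}=I-\Lambda_i$.

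Let $T$ be a standard Gaussian vector in $\mathbb R^{(k-1)d}$, independent of $s$. Put $G:=VM+V'T$, with blocks $G_i=\Lambda_i^{1/2}M+V_i'T$. Then
$$\det\operatorname{Cov}(G)=\det\Sigma_M,\qquad\operatorname{Cov}(G_i\mid X_i)=\Lambda_i+(I-\Lambda_i)=I.$$
It follows that
$$\sum_iI(G_i;X_i)-D\Bigl(P_G\,\Big\Vert\prod_iP_{G_i}\Bigr)=h(G)-\sum_ih(G_i\mid X_i)=\tfrac12\log\det\Sigma_M .$$

Let $U_i$ be a finite quantization of $G_i$. The bracket in (5) equals $\sum_iI(U_i;X_i)-D(P_U\Vert\prod_iP_{U_i})$. Quantization cannot increase the divergence, and $I(U_i;X_i)\to I(G_i;X_i)$ as the quantization is refined. Hence $C(s)\ge\frac12\log\det\Sigma_M$, which proves (3).

For $k=2$, choose coordinates in which $\Gamma_X=I$ and $\Gamma_Y=\operatorname{diag}(\lambda_j)$. Hadamard's inequality shows that $\Gamma=\operatorname{diag}(\min\{1,\lambda_j\})$ is optimal. Then (4) follows from (1). ∎

## Appendix D. Proof of the Existence Statements in Theorem 2

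The argument is a Hahn–Banach construction for semigroups, in the manner of [21]. We use two operations on $\mathcal F$, neither of which decreases $f$.

*Regularization.* For $f\in\mathcal F$, put $f^\infty(s):=\lim_nf(s^n)/n\ge f(s)$. This function is *homogeneous*: $f^\infty(s^n)=nf^\infty(s)$. It belongs to $\mathcal F$, because (F1) and (F2) can be applied to $n$-fold products and divided by $n$.

*Differentiation.* For a homogeneous $f\in\mathcal F$ and a system $r$, put
$$f_r(s):=\lim_n\bigl[f(r^n\otimes s)-nf(r)\bigr].$$
By (F2), the sequence is non-decreasing and lies between $f(s)$ and $\widetilde J(s)$. So $f_r$ is well defined and satisfies (F3).

Property (F1) and the second inequality in (F2) hold for each term of the sequence. Here we use that an independent factor $r^n$ does not change $I(M;Z\mid X_i)$. The first inequality in (F2) follows from
$$f(r^{2n}\otimes s\otimes t)\ge f(r^n\otimes s)+f(r^n\otimes t).$$
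Thus $f_r\in\mathcal F$. Shifting $n$ by one gives
$$f_r(r\otimes s)=f(r)+f_r(s). \tag{8}$$

Fix a system $s_0$. Let $\mathcal F_0$ consist of those $f\in\mathcal F$ for which
$$f(s_0\otimes s)=C^\infty(s_0)+f(s)\quad\text{for all } s.$$
By Lemma 6 and (8), $\mathcal F_0$ contains $(C^\infty)_{s_0}$. It is closed under both operations. It is also closed under pointwise suprema of chains, which are finite because they are bounded by $\widetilde J$.

Systems up to relabeling form a set, so Zorn's lemma gives a maximal element $J_0\in\mathcal F_0$. By maximality, $J_0=J_0^\infty$, and then $J_0=(J_0)_r$ for every $r$. Equation (8) now says that $J_0$ is additive.

The function $J_0$ satisfies (M) and $(*)$, and $J_0(s_0)=C^\infty(s_0)$. Since $\max_iI(M;X_i)\le J_0\le\widetilde J$, it also satisfies the "if" half of (B).

For $0<\theta\le1$, consider $(1-\theta)J_0+\theta\widetilde J$. It can equal $I(M;X_i)$ only if $\widetilde J$ does, so it satisfies all of (B) and is admissible. Its values at $s_0$ fill the required interval. ∎

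## Appendix E. Proof of Theorem 3

The "if" direction is Theorem 1. Suppose that $M$ is not Gaussian, and normalize it to have mean zero and covariance $I$.

There are orthonormal vectors $u,v$ for which $S_1:=u^{\mathsf T}M$ and $S_2:=v^{\mathsf T}M$ are dependent. Otherwise, for every orthonormal pair, both $(S_1,S_2)$ and $(S_1+S_2,S_1-S_2)$ would be independent pairs. By the Kac–Bernstein theorem [22, Ch. 5], this forces $S_1$ to be Gaussian. Since $d\ge2$, every projection of $M$ would then be Gaussian, a contradiction.

Let $Z_1,Z_2$ be independent standard Gaussians, independent of $M$, and put
$$c:=I(S_1+Z_1;S_2+Z_2).$$
Gaussian characteristic functions never vanish, so adding the noise preserves dependence and $c>0$. For an integer $m\geq1$, put $\epsilon=1/m$ and let $s_m$ be the system
$$X=\sqrt\epsilon\,S_1+Z_1,\qquad Y=\sqrt\epsilon\,S_2+Z_2 .$$
Both $I(M;X)$ and $I(M;Y)$ are at most $\epsilon/2$. We show that
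$$C^\infty(s_m)\le(1-c)\epsilon,\qquad\widetilde J(s_m)\ge(1-o(1))\epsilon\quad\text{as }m\to\infty. \tag{9}$$

### A. The bound on $C^\infty$

Write $s_m^n=(\mathbf M;\mathbf X,\mathbf Y)$, and let $(U_1,U_2)$ be finite-valued and generated from $\mathbf M$. Let $\bar{\mathbf X}$ consist of $m$ observations of $\mathbf M$ through the channel of $\mathbf X$, each with fresh noise. Define $\bar{\mathbf Y}$ similarly.

Summing the $m$ observations and dividing by $\sqrt m$ produces $n$ independent copies of $(S_1+Z_1,S_2+Z_2)$. Therefore
$$\begin{aligned}
nc&\le I(U_1,\bar{\mathbf X};U_2,\bar{\mathbf Y})\\
&=I(U_1;U_2)+I(U_1;\bar{\mathbf Y}\mid U_2)+I(\bar{\mathbf X};U_2,\bar{\mathbf Y}\mid U_1)\\
&\overset{(a)}\le I(U_1;U_2)+I(\mathbf M;\bar{\mathbf Y}\mid U_2)+I(\mathbf M;\bar{\mathbf X}\mid U_1)\\
&\overset{(b)}\le m\bigl[I(U_1;U_2)+I(\mathbf M;\mathbf Y\mid U_2)+I(\mathbf M;\mathbf X\mid U_1)\bigr].
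\end{aligned}$$
Step (a) holds because $\bar{\mathbf X}$, $\bar{\mathbf Y}$ and $(U_1,U_2)$ are conditionally independent given $\mathbf M$. Step (b) holds because the $m$ observations are also conditionally independent given $(\mathbf M,U_1,U_2)$.

The bracket in (5) equals $I(\mathbf M;\mathbf X)+I(\mathbf M;\mathbf Y)$ minus the last bracket above. It is therefore at most $n\epsilon-nc\epsilon$, which gives the first half of (9).

### B. The bound on $\widetilde J$

Let $g=(g_1,g_2)$ be a bounded, mean-zero function of $M$. Let $\kappa$ be the largest eigenvalue of its covariance matrix, and put $\psi(a):=\log\mathbb E\,e^{a^{\mathsf T}g}$. Using Taylor's theorem for $|a|\le1$ and boundedness for $|a|>1$, we find a constant $b$, depending only on $g$, with
$$\psi(a)\le\tfrac\kappa2|a|^2+b\min\{|a|^2,|a|^3\}.$$

Take any $Q\in\Delta_{s_m}$, and write $W=(X,Y)$. The Donsker–Varadhan inequality, applied conditionally on $W$, gives
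$$\begin{aligned}
I_Q(M;W)&\ge\sqrt\epsilon\,\mathbb E_Q[W^{\mathsf T}g]-\mathbb E_Q\,\psi(\sqrt\epsilon\,W)\\
&\ge\epsilon\Bigl(\mathbb E[S_1g_1+S_2g_2]-\kappa(1+\epsilon)-b\,\mathbb E_Q\,\rho_\epsilon(|W|)\Bigr),
\end{aligned}$$
where $\rho_\epsilon(t):=t^2\min\{1,\sqrt\epsilon\,t\}$.

We have $\rho_\epsilon(|W|)\le8\rho_\epsilon(|X|)+8\rho_\epsilon(|Y|)$. The expectation of the right side does not depend on $Q$. It tends to zero by dominated convergence, since $|X|\le|S_1|+|Z_1|$ and similarly for $Y$. Hence
$$\liminf_{m\to\infty}\widetilde J(s_m)/\epsilon\ge\mathbb E[S_1g_1+S_2g_2]-\kappa .$$
Let $g\to(S_1,S_2)$ in $L^2$. Because $S_1$ and $S_2$ are uncorrelated with unit variance, the right side tends to $2-1=1$. This proves the second half of (9).

### C. Conclusion

For large $m$, (9) gives $C^\infty(s_m)<\widetilde J(s_m)$. By Theorem 2, some admissible $J$ satisfying $(*)$ has $J(s_m)<\widetilde J(s_m)$. Average $J$ over the two orderings of the sources. The result is admissible, is symmetric, and satisfies $(*)$. Both terms of the average are at most $\widetilde J(s_m)$, and one is strictly smaller, so it still differs from the $\sim$-PID at $s_m$. ∎
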